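# When are the two difference of convex algorithms on Hadamard manifolds equivalent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference of convex algorithm (DCA) on a Hadamard manifold has been formulated in two ways, through the Fenchel conjugate of the first component and through a linearization of the second, and the two forms have been stated to be equivalent. We show that this holds for all data only if the manifold is flat. On every other Hadamard manifold there are smooth strongly convex components for which the conjugate form, with least-norm subgradients, follows a periodic orbit containing no critical point. We also find the exact range in which the equivalence survives. On a symmetric Hadamard manifold with least sectional curvature $-\kappa$, the two forms take the same step for $\sigma$-strongly convex components whenever the current subgradient $X$ satisfies $\sqrt\kappa\,\|X\|\le\sigma$, and this constant is optimal. The same threshold governs the passage from dual to primal critical points. It comes from a sharp global bound on the second derivative of the inverse exponential map.

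**Keywords.** DC programming, DCA, Fenchel conjugate, Hadamard manifolds, symmetric spaces

**AMS subject classifications.** 90C26, 49N15, 53C20, 53C35

## 1 Introduction

This paper is about two algorithms for the DC problem

$$\operatorname*{arg\,min}_{p\in\mathcal M} f(p),\qquad f:=g-h,$$

where $\mathcal M$ is a Hadamard manifold and $g,h$ are geodesically convex.

In $\mathbb R^n$, a step of the DCA of Pham Dinh and Souad [11] has two descriptions. Given a subgradient of $h$, one takes a subgradient of the conjugate $g^*$ at that vector, or one minimizes $g$ minus the corresponding linear function. Bergmann, Ferreira, Santos and Souza [2] carried both descriptions to Hadamard manifolds. Put

$$\ell_{p,X}(q):=\langle X,\exp_p^{-1}q\rangle,\qquad g^*(p,X):=\sup_{\mathcal M}(\ell_{p,X}-g),\qquad S_g(p,X):=\operatorname*{arg\,min}_{\mathcal M}(g-\ell_{p,X}).$$

Here $g^*$ is the conjugate of Silva Louzeiro, Bergmann and Herzog [10], and we write $\partial_2g^*$ for its subdifferential in $X$. Starting from $p^{(0)}\in\operatorname{dom}g$, both algorithms choose $X^{(k)}\in\partial h(p^{(k)})$. They then set

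$$p^{(k+1)}=\exp_{p^{(k)}}Y^{(k)}\quad\text{with}\quad Y^{(k)}\in\partial_2g^*(p^{(k)},X^{(k)}),\tag{DCA1}$$

$$p^{(k+1)}\in S_g(p^{(k)},X^{(k)}).\tag{DCA2}$$

The two algorithms are stated to be equivalent in [2, Proposition 4.5], and convergence results are given there for both. The equivalence rests on [2, Theorem 2.13], according to which every $Y\in\partial_2g^*(p,X)$ gives equality in the Fenchel–Young inequality. This is true when $g\circ\exp_p$ is convex and lower semi-continuous, which is the setting of [3]. Geodesic convexity of $g$ does not imply convexity of $g\circ\exp_p$. We therefore ask: *for which manifolds and which data do the two algorithms agree, and does DCA1 still find critical points when they do not?*

The closest earlier work concerns the function $\ell_{p,X}$. Kristály, Li, López-Acedo and Nicolae [7] proved that these functions are all affine only on flat manifolds. The resulting non-convexity of the subproblem in DCA2 is pointed out in [2], and it motivates the Busemann variant of Ferreira, Gonçalves, Louzeiro, Németh and Zhu [4]. Zhou and Uribe [12] estimate the Hessian of $\ell_{p,X}$ on normal balls, under bounds on the curvature tensor and its derivative, in order to analyze a proximal DCA. Like Lezcano-Casado [8], they differentiate the Jacobi equation, and we use this device too. We know of no earlier study of the difference between DCA1 and DCA2.

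Our answer has three parts.

1. The two steps agree for $\sigma$-strongly convex components when $\Theta(\mathcal M)\|X\|<\sigma$, where $\Theta(\mathcal M)$ is an invariant of the manifold that vanishes only in the flat case. At every level of $\|X\|$ above this threshold they can differ. Dual critical points obey the same threshold (Theorem 4.3).
2. On every symmetric Hadamard manifold, of any rank and dimension, $\Theta(\mathcal M)=\sqrt\kappa$. More precisely, we find the optimal bound for $\operatorname{Hess}\ell_{p,X}$ at each distance from $p$ (Theorem 3.3).
3. On every non-flat Hadamard manifold, DCA1 can cycle through non-critical points, even for smooth strongly convex components (Theorem 5.2).

Consequently, Theorem 2.13, Proposition 4.5 and Theorem 5.5 of [2] do not hold as stated on any non-flat Hadamard manifold. Our counterexamples do not affect the results proved there for DCA2, which is the version used in its experiments.

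Section 2 fixes notation and collects tools. Section 3 estimates the Hessian of $\ell_{p,X}$, and Section 4 derives the threshold. Section 5 treats the convergence of DCA1. Section 6 gives two examples, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension at least two, and smooth means $C^\infty$. We write $d_q:=d(q,\cdot)$, and $B(q,\delta)$ for an open ball. We use the standard facts [9] that the norm of a Jacobi field is a convex function and that

$$d(\exp_pA,\exp_pB)\ge\|A-B\|,\qquad \operatorname{grad}d_q^2(p)=-2\exp_p^{-1}q,\qquad \operatorname{Hess}d_q^2\succeq2.\tag{1}$$

The function $\ell_{p,X}$ is smooth. At $p$, its gradient is $X$ and its Hessian is zero. Our sign convention is that $\langle R(A,B)B,A\rangle$ is the sectional curvature of an orthonormal pair $A,B$.

A function $u$ is *$\sigma$-strongly convex* if $t\mapsto u(\gamma(t))-\sigma t^2/2$ is convex for every unit-speed geodesic $\gamma$. We write $X\in\partial u(p)$ if $u(p)$ is finite and $u\ge u(p)+\ell_{p,X}$. For $\sigma$-strongly convex $u$ this implies

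$$u\ge u(p)+\ell_{p,X}+\tfrac\sigma2d_p^2,\qquad\text{and hence}\qquad S_u(p,X)=\{p\}.\tag{2}$$

For $\sigma>0$, we call $(g,h)$ a *$\sigma$-admissible pair* if

- (A1) $g\colon\mathcal M\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and $\sigma$-strongly convex;
- (A2) $h\colon\mathcal M\to\mathbb R$ is $\sigma$-strongly convex;
- (A3) $f=g-h$ is bounded below.

Such pairs satisfy all the standing assumptions of [2]. In particular, $\partial_2g^*$ is nowhere empty by Lemma 4.1 below. A point $p$ is *critical* if $\partial g(p)\cap\partial h(p)\neq\varnothing$. The dual problem of [2] is to minimize

$$\varphi(p,X):=h^*(p,X)-g^*(p,X)$$

over $T\mathcal M$. A pair $(p,X)$ is *dual critical* if $\partial_2g^*(p,X)\cap\partial_2h^*(p,X)\ne\varnothing$.

**Theorem 2.1** ([2, Proposition 5.1 and Theorem 5.3]). *For a $\sigma$-admissible pair, every step of DCA2 satisfies $f(p^{(k+1)})\le f(p^{(k)})-\frac\sigma2d^2(p^{(k)},p^{(k+1)})$, and every cluster point of a run of DCA2 is critical.*

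We will build examples with two standard constructions.

**Lemma 2.2.** *Let $u$ be smooth on $\mathcal M$, with $\operatorname{Hess}u\succeq\sigma$ on $B(q,2\delta)$. There is a smooth function $\chi\ge0$, vanishing on $B(q,\delta)$, such that $u+\chi$ is $\sigma$-strongly convex. It can be chosen to exceed any given continuous function outside $B(q,2\delta)$.*

*Proof.* Take $\chi=\phi(d_q^2)$, where $\phi$ is smooth, convex, non-decreasing and zero on $[0,\delta^2]$. By (1), $\operatorname{Hess}\chi\succeq2\phi'(d_q^2)$. Since closed balls are compact, it suffices to choose $\phi$ and $\phi'$ large enough on $[4\delta^2,\infty)$. ∎

**Lemma 2.3** (regularized maximum). *Let $u_0,\dots,u_N$ be smooth and $\sigma$-strongly convex. Let $F$ be a finite set at each point of which exactly one of them is largest. Then there is a smooth $\sigma$-strongly convex function $u\ge\max_ku_k$ that equals $\max_ku_k$ near $F$.*

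*Proof.* Let $m$ be the convolution of $\max\colon\mathbb R^{N+1}\to\mathbb R$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]^{N+1}$. Then $m$ is smooth and convex, $m\ge\max$, and its partial derivatives are non-negative with sum one. Also $m(a)=a_k$ if $a_k$ exceeds the other coordinates by more than $2\varepsilon$. The function $u=m(u_0,\dots,u_N)$ satisfies $\operatorname{Hess}u\succeq\sum_k\partial_km\,\operatorname{Hess}u_k\succeq\sigma$, and it has the other properties when $\varepsilon$ is small. ∎

## 3 The Hessian of the linearization

In this section we introduce the invariant that controls the two algorithms and compute it for symmetric manifolds.

**Definition 3.1.** Let

$$\Theta(\mathcal M):=\sup\ \operatorname{Hess}\ell_{p,U}(q)(V,V)\in[0,+\infty],$$

where the supremum is over all $p,q\in\mathcal M$ and all unit vectors $U\in T_p\mathcal M$ and $V\in T_q\mathcal M$. Such a quadruple is *radial* if $q=\exp_p(rU)$ for some $r>0$ and $V$ is orthogonal to the geodesic from $p$ to $q$. The supremum over radial quadruples is denoted by $\Theta_0(\mathcal M)$.

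**Lemma 3.2.** *For a radial quadruple, with $W:=d(\exp_p^{-1})_qV$,*

$$r\operatorname{Hess}\ell_{p,U}(q)(V,V)=\tfrac12\operatorname{Hess}d_p^2(q)(V,V)-\|W\|^2.\tag{3}$$

*If $\mathcal M$ is flat, then $\Theta_0(\mathcal M)=\Theta(\mathcal M)=0$. Otherwise $0<\Theta_0(\mathcal M)\le\Theta(\mathcal M)$.*

*Proof.* Let $\gamma(t)=\exp_q(tV)$ and $y(t)=\exp_p^{-1}\gamma(t)$. Differentiating $d_p^2(\gamma(t))=\|y(t)\|^2$ twice at $0$ gives (3). By (1), the right side of (3) is at least $1-\|W\|^2\ge0$. If $\Theta_0(\mathcal M)=0$, then $\|W\|=1$ for every radial quadruple. Together with the Gauss lemma, this shows that $\exp_p$ is an isometry, so $\mathcal M$ is flat. Conversely, on a flat manifold $\ell_{p,U}$ is affine. ∎

Define

$$\vartheta(\mu):=\coth\mu-\frac{\mu}{\sinh^2\mu}\quad(\mu>0),\qquad\vartheta(0):=0.$$

**Theorem 3.3.** *Let $\mathcal M$ be symmetric, that is, $\nabla R=0$, and let $-\kappa$ be its least sectional curvature. For all $p,q\in\mathcal M$, $X\in T_p\mathcal M$ and $V\in T_q\mathcal M$,*

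$$\bigl|\operatorname{Hess}\ell_{p,X}(q)(V,V)\bigr|\le\sqrt\kappa\;\vartheta\bigl(\sqrt\kappa\,d(p,q)\bigr)\,\|X\|\,\|V\|^2.\tag{4}$$

*At each positive distance, some radial quadruple gives equality. Moreover $\vartheta<1$, and*

$$\Theta_0(\mathcal M)=\Theta(\mathcal M)=\sqrt\kappa.$$

*Proof.* In proving (4) we may assume $\mu:=\sqrt\kappa\,d(p,q)>0$. Put

$$y(t)=\exp_p^{-1}\exp_q(tV),\qquad \Gamma(s,t)=\exp_p(s\,y(t)).$$

The quantity to be estimated is $\langle X,\ddot y(0)\rangle$.

*An integral formula.* Let $T=\partial_s\Gamma$, $J=\partial_t\Gamma$ and $P=D_tJ$, and let a prime denote $D_s$. Apply $D_t$ to the Jacobi equation $J''+R(J,T)T=0$. Using $D_tD_s-D_sD_t=R(J,T)$, $D_tT=J'$ and $\nabla R=0$, we get

$$P''+R(P,T)T+3R(J,T)J'+R(J',T)J+R(J,J')T=0.$$

By the first Bianchi identity, the last two terms add up to $R(J,T)J'$. Thus

$$P''+R(P,T)T=-4R(J,T)J'.$$

From now on $t=0$. We have $P(0)=0$ and $P'(0)=\ddot y(0)$. Also $P(1)=0$, because $\Gamma(1,\cdot)$ is a geodesic. Let $Z$ be the Jacobi field with $Z(0)=X$ and $Z(1)=0$. Integrating the derivative of $\langle P',Z\rangle-\langle P,Z'\rangle$ gives

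$$\langle X,\ddot y(0)\rangle=4\int_0^1\langle R(J,T)J',Z\rangle\,ds.\tag{5}$$

*The estimate.* The manifold $\mathcal M$ is a product of a Euclidean space and irreducible symmetric spaces of non-compact type. On each of the latter, $\langle R(A,B)C,D\rangle$ is the inner product of the Lie brackets $[A,B]$ and $[C,D]$ for a positive definite form on the isotropy algebra, namely a negative multiple of the Killing form [5, Chapters IV and V]. Writing $\|A\wedge B\|_R^2:=-\langle R(A,B)B,A\rangle$, we therefore have

$$|\langle R(A,B)C,D\rangle|\le\|A\wedge B\|_R\,\|C\wedge D\|_R\le\sqrt\kappa\,\|A\wedge B\|_R\,\|C\|\,\|D\|.$$

Convexity of $\|Z\|$ gives $\|Z(s)\|\le(1-s)\|X\|$. With $a:=\|J\wedge T\|_R$ and $b:=\|J'\|$, formula (5) yields

$$|\langle X,\ddot y(0)\rangle|\le4\sqrt\kappa\,\|X\|\int_0^1(1-s)\,a\,b\,ds.\tag{6}$$

Since $\nabla R=0$, the operator $-R(\cdot,T)T$ has a parallel orthonormal eigenframe $E_i$, with eigenvalues $\nu_i^2$ where $0\le\nu_i\le\mu$. Write $V=\sum_iV_iE_i(1)$. Then $J=\sum_iV_i\frac{\sinh\nu_is}{\sinh\nu_i}E_i$, where quotients at $\nu_i=0$ are understood as limits. Hence

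$$a^2=\sum_iV_i^2\frac{\nu_i^2\sinh^2\nu_is}{\sinh^2\nu_i},\qquad b^2=\sum_iV_i^2\frac{\nu_i^2\cosh^2\nu_is}{\sinh^2\nu_i}.$$

In particular $a\le\tanh(\mu s)\,b$. Since $2x/(1+x^2)$ increases on $[0,1]$, it follows that $2ab\le\tanh(2\mu s)(a^2+b^2)$. So the right side of (6) is at most

$$\sqrt\kappa\,\|X\|\sum_iV_i^2\int_0^1\tanh(2\mu s)\,w_{\nu_i}(s)\,ds,\qquad w_\nu(s):=\frac{2\nu^2}{\sinh^2\nu}(1-s)\cosh2\nu s.$$

Each $w_\nu$ is a probability density on $[0,1]$. For $\nu\le\mu$ the ratio $w_\mu/w_\nu$ is non-decreasing. Thus $w_\mu-w_\nu$ has integral zero and changes sign at most once, from negative to positive. Because $\tanh(2\mu s)$ is increasing,

$$\int_0^1\tanh(2\mu s)\,w_\nu\,ds\le\int_0^1\tanh(2\mu s)\,w_\mu\,ds=\frac{\sinh2\mu-2\mu}{2\sinh^2\mu}=\vartheta(\mu).$$

This proves (4). It also exhibits $\vartheta(\mu)$ as an average of numbers smaller than one.

*Equality.* Let $U,E\in T_p\mathcal M$ be orthonormal and span a plane of curvature $-\kappa$. Then $E$ is an eigenvector of $-R(\cdot,U)U$ for its largest eigenvalue $\kappa$. Extend $E$ in parallel along the geodesic to $q=\exp_p(rU)$, and take $V=E(1)$. Now $J=\frac{\sinh\mu s}{\sinh\mu}E$, so

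$$\tfrac12\operatorname{Hess}d_p^2(q)(V,V)=\langle J'(1),J(1)\rangle=\mu\coth\mu,\qquad \|W\|=\|J'(0)\|=\frac{\mu}{\sinh\mu}.$$

By (3), equality holds in (4). Finally, $\vartheta(\mu)\to1$ as $\mu\to\infty$. ∎

## 4 Equivalence of the two algorithms

We first describe the steps available to DCA1. The following is a classical fact about conjugates of non-convex functions (see [1] and [6, Section X.1.5]), applied to $g\circ\exp_p$. We include its short proof.

**Lemma 4.1.** *Let $g$ satisfy (A1). For every $(p,X)\in T\mathcal M$, the set $S_g(p,X)$ is non-empty and compact, and*

$$\partial_2g^*(p,X)=\operatorname{conv}\bigl(\exp_p^{-1}S_g(p,X)\bigr).$$

*Proof.* Fix $o\in\operatorname{dom}g$, and let $m$ be the minimum of $g$ on the closed unit ball about $o$. Where $d_o\ge1$, strong convexity gives

$$g\ge g(o)+(m-g(o))\,d_o+\tfrac\sigma2d_o(d_o-1).$$

Thus $g$ grows superlinearly, and $A:=\exp_p^{-1}S_g(p,X)$ is non-empty and compact. The inclusion $\operatorname{conv}A\subset\partial_2g^*(p,X)$ follows from the definition of $g^*$.

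Conversely, let $Y\in\partial_2g^*(p,X)$ and $Z\in T_p\mathcal M$. For $t>0$, choose $Y_t\in\exp_p^{-1}S_g(p,X+tZ)$. Then

$$t\langle Z,Y\rangle\le g^*(p,X+tZ)-g^*(p,X)\le t\langle Z,Y_t\rangle.$$

As $t\downarrow0$, the vectors $Y_t$ stay bounded, and their cluster points lie in $A$ by lower semi-continuity. Hence $\langle Z,Y\rangle\le\max_A\langle Z,\cdot\rangle$ for all $Z$, which gives $Y\in\operatorname{conv}A$. ∎

Every step of DCA2 is therefore a step of DCA1. The latter may also average several solutions of the subproblem in $T_p\mathcal M$. The next result produces subproblems with exactly two solutions.

**Proposition 4.2.** *Suppose that $\operatorname{Hess}\ell_{p,X}(q)(V,V)>\sigma\|V\|^2$. Put $Y:=\exp_p^{-1}q$ and $W:=d(\exp_p^{-1})_qV$, and scale $V$ so that $\|W\|=1$. Use the global coordinates $\mathbb R\times W^\perp\ni(t,z)\mapsto\exp_p(Y+tW+z)$. For all small $\tau>0$ there is a smooth $\sigma$-strongly convex function of the form*

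$$u_\tau=\ell_{p,X}+(t^2-\tau^2)^2+A\|z\|^2+\chi,\tag{7}$$

*where $A>0$ is a constant and $\chi\ge0$ vanishes at $q$ and at $q_\pm:=\exp_p(Y\pm\tau W)$. Consequently,*

$$u_\tau^*(p,X)=0,\qquad S_{u_\tau}(p,X)=\{q_-,q_+\},\qquad\partial_2u_\tau^*(p,X)=[Y-\tau W,\,Y+\tau W].$$

*Proof.* Let $\psi_\tau=(t^2-\tau^2)^2+A\|z\|^2$. The Hessian of $\psi_0$ at $q$ is $2A\|dz\|^2$, which is positive semidefinite with kernel $\mathbb RV$. By the hypothesis, $\operatorname{Hess}(\ell_{p,X}+\psi_0)(q)\succ\sigma$ for large $A$. By continuity there is $\delta>0$ such that, for all small $\tau$, we have $\operatorname{Hess}(\ell_{p,X}+\psi_\tau)\succeq\sigma$ on $B(q,2\delta)$ and $q_\pm\in B(q,\delta)$. Now apply Lemmas 2.2 and 4.1. ∎

**Theorem 4.3.** *Let $\sigma,L>0$. Consider the following statements about a $\sigma$-admissible pair and a point $(p,X)\in T\mathcal M$ with $\|X\|\le L$.*

1. *The function $g-\ell_{p,X}$ is strictly convex on its domain, and $\partial_2g^*(p,X)$ is a singleton.*
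2. *If $p\in\operatorname{dom}g$ and $X\in\partial h(p)$, then DCA1 and DCA2 have the same possible steps from $(p,X)$.*
3. *If $(p,X)$ is dual critical, then $\varphi(p,X)$ is the value of $f$ at a critical point.*

*If $\Theta(\mathcal M)L<\sigma$, all three statements always hold. If $\Theta(\mathcal M)L>\sigma$, each of them fails for some smooth $\sigma$-admissible pair. If $\mathcal M$ is symmetric, each of them always holds if and only if $\sqrt\kappa\,L\le\sigma$.*

*Proof.* Assume that $\Theta(\mathcal M)L<\sigma$, or that $\mathcal M$ is symmetric and $\sqrt\kappa L\le\sigma$. Then $\operatorname{Hess}\ell_{p,X}\prec\sigma$ everywhere; in the second case this uses (4) and $\vartheta<1$. Hence $g-\ell_{p,X}$ is strictly convex on its domain and has a unique minimizer $y$. Lemma 4.1 gives statements 1 and 2.

The same reasoning applies to $h$. If $(p,X)$ is dual critical, the two singletons $\partial_2g^*(p,X)$ and $\partial_2h^*(p,X)$ coincide, so $y$ also minimizes $h-\ell_{p,X}$. This gives $\varphi(p,X)=f(y)$. Along a geodesic $\gamma$ with $\gamma(0)=y$, and for $0<t\le1$,

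$$\ell_{p,X}(\gamma(t))-\ell_{p,X}(y)\le g(\gamma(t))-g(y)\le t\bigl(g(\gamma(1))-g(y)\bigr).$$

Dividing by $t$ and letting $t\downarrow0$ shows that $\operatorname{grad}\ell_{p,X}(y)\in\partial g(y)$. Likewise this vector lies in $\partial h(y)$. So $y$ is critical, and statement 3 holds.

Now assume $\Theta(\mathcal M)L>\sigma$. Then Proposition 4.2 applies to some $(p,X)$ with $\|X\|=L$. Take $g=u_\tau$ and

$$h=h_{p,X}:=\tfrac\sigma2\,d^2\bigl(\exp_p(-X/\sigma),\cdot\bigr),\qquad\text{so that}\quad\operatorname{grad}h_{p,X}(p)=X.\tag{8}$$

By Lemma 2.2, we can increase $g$ outside a ball containing $q_\pm$ so that (A3) holds. This does not change $S_g(p,X)$. Then DCA1 may move to $q$, whereas DCA2 must move to $q_-$ or $q_+$. So statements 1 and 2 fail.

For statement 3, take $h=u_\tau$ and $g=u_\tau+d_q^2$, with $\tau<1/2$. By (1), $d_q^2\ge t^2+\|z\|^2$. Hence (7) gives

$$g-\ell_{p,X}\ge\tau^4+(1-2\tau^2)t^2+\|z\|^2,$$

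with equality at $q$. Thus $\partial_2g^*(p,X)=\{Y\}\subset\partial_2h^*(p,X)$ and $\varphi(p,X)=\tau^4$. The only critical value of $f=d_q^2$ is $0$, so statement 3 fails.

The last assertion now follows from $\Theta(\mathcal M)=\sqrt\kappa$. ∎

Theorem 4.3 is about a single step. For whole runs we obtain two sufficient conditions.

**Corollary 4.4.** *For a $\sigma$-admissible pair, a run of DCA1 is a run of DCA2, and so obeys Theorem 2.1, in each of the following cases.*

1. *Every $Y^{(k)}$ is an extreme point of $\partial_2g^*(p^{(k)},X^{(k)})$, for instance an element of largest norm.*
2. *$\mathcal M$ is symmetric, and $\sqrt\kappa\|X\|\le\sigma$ whenever $X\in\partial h(p)$ and $f(p)\le f(p^{(0)})$.*

*Proof.* The extreme points of the convex hull of a set belong to that set, so case 1 follows from Lemma 4.1. Case 2 follows by induction from Theorem 4.3 and the descent inequality in Theorem 2.1. ∎

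**Remark 4.5.** Statements 1 and 2 of Theorem 4.3 use only the convexity modulus of $g$. Adding $\frac\lambda2d_p^2$ to both components changes neither $f$ nor $\partial h(p)$. On a symmetric manifold, the choice $\lambda=\max\{0,\sqrt\kappa\|X\|-\sigma\}$ therefore makes the subproblem at $(p,X)$ strictly convex on all of $\operatorname{dom}g$, with no restriction to a ball.

## 5 Convergence analysis of the conjugate form

Although DCA1 differs from DCA2, it might still find critical points. For real-valued $g$ it does so whenever its steps shrink to zero.

**Proposition 5.1.** *Let $(g,h)$ be $\sigma$-admissible with $g$ real valued. If a run of DCA1 satisfies $d(p^{(k)},p^{(k+1)})\to0$, then its cluster points are critical.*

*Proof.* Subgradients of real-valued convex functions are locally bounded. Given a cluster point $\bar p$, pass to a subsequence along which $p^{(k)}\to\bar p$ and $X^{(k)}\to\bar X\in\partial h(\bar p)$. Choose $G^{(k)}\in\partial g(p^{(k)})$. By (2), every $y\in S_g(p^{(k)},X^{(k)})$ satisfies

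$$\tfrac\sigma2d^2(p^{(k)},y)\le\langle X^{(k)}-G^{(k)},\exp_{p^{(k)}}^{-1}y\rangle.$$

By Lemma 4.1, for at least one such point $y^{(k)}$ the right side is at most $\|X^{(k)}-G^{(k)}\|\,\|Y^{(k)}\|$, which tends to $0$. Hence $y^{(k)}\to\bar p$. Passing to the limit in the minimality of $y^{(k)}$ gives $g-\ell_{\bar p,\bar X}\ge g(\bar p)$, that is, $\bar X\in\partial g(\bar p)$. ∎

We now show that the steps need not shrink. By *least-norm DCA1* we mean DCA1 with $Y^{(k)}$ chosen of least norm. For smooth $h$ this is a deterministic iteration.

**Theorem 5.2.** *Let $\mathcal M$ be non-flat, let $\sigma>0$, and let $L>0$ satisfy $\Theta_0(\mathcal M)L>\sigma$. There is a smooth $\sigma$-admissible pair, with $f$ coercive, for which least-norm DCA1 has a periodic orbit*

$$p_0\to p_1\to\dots\to p_N\to p_0$$

*containing no critical point. The first $N$ steps are steps of DCA2, and the last one uses a subgradient of $h$ of norm $L$.*

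Such an $L$ exists by Lemma 3.2. On a symmetric manifold, every $L$ above the threshold $\sigma/\sqrt\kappa$ is allowed.

The idea of the proof is that an averaged step can land outside a convex set containing both its starting point and the solutions being averaged. Ordinary DCA steps can then lead around that set and back to the start.

*Proof.* Choose a radial quadruple $(p,U,q,V)$ with $L\operatorname{Hess}\ell_{p,U}(q)(V,V)>\sigma$, and put $X=LU$. We use the notation and the scaling of $V$ from Proposition 4.2, so $Y=rU$.

By the Gauss lemma, $W\perp U$, and $U_q:=\operatorname{grad}\ell_{p,U}(q)$ is the unit tangent at $q$ of the geodesic from $p$. The function $\ell_{p,U}$ is constant along $c(t):=\exp_p(Y+tW)$, and $\dot c(0)=V$. Differentiating twice gives

$$\langle U_q,D_t\dot c(0)\rangle=-\beta,\qquad \beta:=\operatorname{Hess}\ell_{p,U}(q)(V,V)>0.\tag{9}$$

*Step 1: an auxiliary function.* Let $o$ be the midpoint of $p$ and $q$. We construct a smooth $\sigma$-strongly convex function $\rho$, minimal at $o$, and a number $\tau$ as in Proposition 4.2, such that

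$$\rho(q_\pm)<\rho(p)<\rho(q).\tag{10}$$

Let $H:=\operatorname{Hess}d_o^2(q)$, and note that $\operatorname{grad}d_o^2(q)=rU_q$. Choose $\theta\in(0,1)$ with $\theta H(V,V)<r\beta$. Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$Q(y):=\tfrac12H(\exp_q^{-1}y,\exp_q^{-1}y),\qquad\zeta_\varepsilon:=\zeta(-\varepsilon\log d_q),\qquad\tilde\rho:=d_o^2-(1-\theta)\zeta_\varepsilon Q,$$

with $\zeta_\varepsilon(q):=1$.

The cutoff $\zeta_\varepsilon$ equals one near $q$ and vanishes where $d_q\ge e^{-1/\varepsilon}$. Its gradient is $O(\varepsilon/d_q)$ and its Hessian is $O(\varepsilon/d_q^2)$. Near $q$ we have $Q=O(d_q^2)$, $\operatorname{grad}Q=O(d_q)$ and $\operatorname{Hess}Q=\operatorname{Hess}d_o^2+O(d_q)$. Therefore, uniformly on $\mathcal M$,

$$\operatorname{Hess}\tilde\rho=\bigl(1-(1-\theta)\zeta_\varepsilon\bigr)\operatorname{Hess}d_o^2+O(\varepsilon).$$

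Fix $\varepsilon$ so small that $\operatorname{Hess}\tilde\rho\succeq\theta$ and that $\tilde\rho=d_o^2$ near $o$ and $p$. At $q$, the function $\tilde\rho$ has the same value and gradient as $d_o^2$, and its Hessian is $\theta H$. By (9),

$$(\tilde\rho\circ c)'(0)=0,\qquad(\tilde\rho\circ c)''(0)=\theta H(V,V)-r\beta<0.$$

Thus $\tilde\rho(q_\pm)<\tilde\rho(q)=\tilde\rho(p)$ for small $\tau$. Fix such a $\tau$ for which Proposition 4.2 also holds. Subtract from $\tilde\rho$ a small multiple of a bump function at $p$, supported away from $o$, $q$ and $q_\pm$. Multiplying the result by a large constant gives $\rho$.

*Step 2: a path from $q$ back to $p$.* Let $\omega(s)$, $s\in[0,1]$, be a half great circle of unit vectors in $T_o\mathcal M$, running from the direction of $q$ to the direction of $p$. Along each ray from $o$, the function $\rho$ has positive derivative away from $o$ and tends to infinity. So the ray in direction $\omega(s)$ contains a unique point $\alpha(s)$ with

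$$\rho(\alpha(s))=(1-s)\rho(q)+s\rho(p).$$

The curve $\alpha$ is smooth by the implicit function theorem, with $\alpha(0)=q$ and $\alpha(1)=p$. Since $\alpha$ is Lipschitz and (10) holds, there is $\eta>0$ such that

$$\rho(\alpha(s))-\rho(y)>\eta\,d(\alpha(s),y)\quad\text{for all }s\in[0,1]\text{ and }y\in\alpha((s,1])\cup\{q_-,q_+\}.\tag{11}$$

*Step 3: short steps along the path.* For a large integer $N$, put

$$p_k:=\alpha(k/N),\qquad G_k:=\operatorname{grad}\rho(p_k),\qquad \Delta_k:=\rho-\rho(p_k)-\ell_{p_k,G_k}.$$

By (2), $\Delta_k\ge\frac\sigma2d_{p_k}^2$. At $p_k$, the value and gradient of $\Delta_k$ vanish and $\operatorname{Hess}\Delta_k\succeq\sigma$. By compactness of the path, there is $\delta>0$, independent of $k$ and $N$, such that $\Delta_k$ is strictly convex on $B(p_k,\delta)$. Moreover, $\Delta_k(p_{k+1})$ and $\operatorname{grad}\Delta_k(p_{k+1})$ tend to zero as $N\to\infty$, uniformly in $k<N$.

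For $w\in\mathcal M$, let $b_w:=\eta\bigl(\sqrt{1+d_w^2}-1\bigr)$. This function is smooth, convex, non-negative and $\eta$-Lipschitz, and

$$\operatorname{grad}b_w(y)=-\frac{\eta\exp_y^{-1}w}{\sqrt{1+d^2(y,w)}}.$$

For large $N$ we can therefore choose $w_k$ so that the gradient of $\Delta_k+b_{w_k}$ vanishes at $p_{k+1}$, and then $d(w_k,p_{k+1})\to0$ uniformly. Fix $N$ so large that, for all $k<N$,

$$p_{k+1}\in B(p_k,\delta),\qquad(\Delta_k+b_{w_k})(p_{k+1})<\sigma\delta^2/2.$$

The function $\Delta_k+b_{w_k}$ is strictly convex in this ball and at least $\sigma\delta^2/2$ outside it. Hence $p_{k+1}$ is its unique global minimizer. For $\rho_k:=\rho+b_{w_k}$, this fact and (11) give

$$S_{\rho_k}(p_k,G_k)=\{p_{k+1}\},\qquad\rho_k(y)<\rho_k(p_{k+1})\quad\text{for }y\in\{p_{k+2},\dots,p_N,q_-,q_+\}.\tag{12}$$

*Step 4: gluing.* Let $e>0$ be smaller than all the gaps in (12) and all the differences $\rho(p_k)-\rho(p_{k+1})$. For $k<N$ and constants $K_k\ge1$, define

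$$g_k:=K_k\bigl(\rho_k-\rho_k(p_{k+1})+e\bigr),\qquad h_k:=K_k\bigl(\rho-\rho(p_k)+e\bigr).$$

Put $g_N:=u_\tau$ and $h_N:=h_{p,X}$, as in (7) and (8). All these functions are smooth and $\sigma$-strongly convex.

Assign to $g_k$ the *marked point* $p_{k+1}$ for $k<N$, to $g_N$ the marked points $q_\pm$, and to each $h_k$ the marked point $p_k$. In each of the two families, every function is positive at its own marked points and negative at those of all later functions. Choose $K_{N-1},K_{N-2},\dots,K_0$, in this order, so large that $g_k$ and $h_k$ exceed all later functions of their families at their own marked points. Then each function is strictly the largest of its family at its marked points.

Let $g$ and $h$ be the regularized maxima of the two families, given by Lemma 2.3. Using Lemma 2.2, increase $g$ outside a ball containing all marked points so that $g-h$ is coercive. We have $g\ge g_k$ and $h\ge h_k$, with equality near the respective marked points. By (12) and Proposition 4.2,

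$$\operatorname{grad}h(p_k)=K_kG_k,\qquad S_g(p_k,K_kG_k)=\{p_{k+1}\}\qquad(k<N),$$

$$\operatorname{grad}h(p_N)=X,\qquad S_g(p_N,X)=\{q_-,q_+\}.$$

By Lemma 4.1, DCA1 must move from $p_k$ to $p_{k+1}$ for $k<N$. At $p_N=p$, the set $\partial_2g^*(p,X)$ is the segment $[Y-\tau W,Y+\tau W]$. Its least-norm element is $Y$, because $W\perp Y$. So the next iterate is $\exp_pY=q=p_0$.

Finally, if some $p_k$ were critical, (2) would give $S_g(p_k,\operatorname{grad}h(p_k))=\{p_k\}$. This contradicts the last two displays. ∎

If $g$ is allowed to be non-smooth, choosing the initial point at random does not avoid the cycle.

**Corollary 5.3.** *On every non-flat Hadamard manifold there is a $\sigma$-admissible pair, with $g$ real valued and $h$ smooth, for which least-norm DCA1 enters a periodic orbit without critical points from a non-empty open set of initial points.*

*Proof.* In the construction above, replace $g$ by $\tilde g:=\max\{g,\,g_0+\lambda d_{p_1}\}$. Here $\lambda>0$ is so small that the second function is negative at $p_2,\dots,p_N,q_\pm$. Then $\tilde g\ge g$, with equality at the marked points of $g_0,\dots,g_N$. The solution sets along the orbit are therefore unchanged, and by (2) no point of the orbit is critical.

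Write $\ell^a:=\ell_{a,\operatorname{grad}h(a)}$. Then

$$\tilde g-\ell^{p_0}\ge(\tilde g-\ell^{p_0})(p_1)+\lambda d_{p_1}.$$

For $a$ near $p_0$, superlinear growth confines the minimizers of $\tilde g-\ell^a$ to a fixed ball containing $p_1$. If $a$ is close enough to $p_0$, the Lipschitz constant of $\ell^a-\ell^{p_0}$ on that ball is less than $\lambda$. Hence $p_1$ is the only minimizer, and DCA1 moves from $a$ to $p_1$. ∎

**Corollary 5.4.** *For a Hadamard manifold $\mathcal M$ and $\sigma>0$, the following are equivalent.*

1. *$\mathcal M$ is flat.*
2. *DCA1 and DCA2 have the same runs for every $\sigma$-admissible pair.*
3. *For every smooth $\sigma$-admissible pair, every bounded run of least-norm DCA1 has a critical cluster point.*

*Proof.* Statement 1 implies statement 2 by Lemma 3.2 and Theorem 4.3. Statement 2 implies statement 3 by Theorem 2.1, and statement 3 implies statement 1 by Theorem 5.2. ∎

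## 6 Examples

The first example is an ascent step that can be checked by hand. The second evaluates the threshold on the manifold of positive definite matrices used in [2].

**Example 6.1.** Let $\mathcal M$ be the hyperbolic plane of curvature $-1$. Let $\alpha(x)=\exp_p(xU)$ with $\|U\|=1$, and let $\gamma$ be the unit-speed geodesic that crosses $\alpha$ orthogonally at $\gamma(0)=\alpha(1)$. The pair

$$g:=d_{\alpha(1)}^2+100\operatorname{dist}(\cdot,\gamma),\qquad h:=\tfrac12d_{\alpha(-20)}^2$$

is $1$-admissible, and $X:=\operatorname{grad}h(p)=20U$.

For $t\ge0$, put $D:=d(p,\gamma(t))\ge t$. Trigonometry in the right triangle $p,\gamma(0),\gamma(t)$ gives

$$\ell_{p,X}(\gamma(t))=20\,D\,\frac{\tanh1}{\tanh D}\ge15t.$$

Taking $t=7$ shows that $g^*(p,X)\ge105-49=56$. Since $g\ge0$, every $y\in S_g(p,X)$ has $\ell_{p,X}(y)\ge56$. By Lemma 4.1, every $Y\in\partial_2g^*(p,X)$ then satisfies $\langle U,Y\rangle\ge2.8$.

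The data are symmetric under reflection in $\alpha$, so the least-norm element is $xU$ for some $x\ge2.8$. Thus least-norm DCA1 moves from $p$ to $\alpha(x)$, and

$$f(\alpha(x))-f(p)=\tfrac12x^2+78x-200>22.$$

**Example 6.2.** Let $\mathcal M=\mathbb P^n_{++}$, $n\ge2$, with the metric $\langle A,B\rangle_p=\operatorname{tr}(Ap^{-1}Bp^{-1})$. This manifold is symmetric. At the identity, an orthonormal pair has sectional curvature $-\frac14\|AB-BA\|_F^2$. Diagonalizing $A$ shows that the least value is $-\frac12$.

The threshold of Theorem 4.3 is therefore $\|X\|\le\sqrt2\,\sigma$ for every $n$. In matrix terms, Theorem 3.3 gives

$$\Bigl\|\frac{d^2}{dt^2}\log\bigl(Ce^{tV}C^{\mathsf T}\bigr)\Bigr\|_F\le\frac1{\sqrt2}\,\|V\|_F^2$$

for all invertible $C$ and symmetric $V$, with the best possible constant.

For instance, take $g=\sum_i\lambda_id_{a_i}^2$ and $h=\sum_j\mu_jd_{b_j}^2$ with positive weights. The subproblem at $p$ is strictly convex on all of $\mathbb P^n_{++}$, and the two algorithms take the same step, whenever $\sum_j\mu_j\,d(p,b_j)\le\sqrt2\sum_i\lambda_i$.

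## 7 Conclusion

The equivalence of the two forms of the DCA characterizes flat space among Hadamard manifolds, and so does the convergence guarantee for the conjugate form. On a curved manifold, the two forms agree up to the threshold $\|X\|=\sigma/\Theta(\mathcal M)$, which equals $\sigma/\sqrt\kappa$ in the symmetric case. Beyond it, selecting an extreme point of $\partial_2g^*$ preserves the convergence theory of DCA2, while selecting the least-norm element can destroy it.

We have not determined $\Theta(\mathcal M)$ in terms of curvature for non-symmetric manifolds. If $\Theta_0(\mathcal M)<\Theta(\mathcal M)$ for such a manifold, it also remains open whether cycles occur at every level at which the equivalence fails.
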